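# The Least Order of Smooth, Eventually Time-Invariant Integral Control for Unknown Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier Integral Control (BRIC), due to Verginis, is a smooth model-free controller for $n$-input nonlinear systems of relative degree $k\ge2$ whose dynamics along the reference are constant up to a square-integrable transient. It has $n+1$ states, one more than the internal model principle requires. We prove that the extra state cannot be removed within the class of $C^1$ controllers that are time-invariant after a finite time. The obstruction already arises for linear time-varying plants with identity input matrix, one initial condition, and no funnel constraint. We also show that BRIC's assumption lies exactly on a threshold. If the transient is square integrable against a known nondecreasing weight, then the least order in this controller class is $n+1$ for bounded weights and $n$ for unbounded weights, however slowly they grow. The matching controllers are explicit and enforce a prescribed funnel from every initial condition. They require locally Lipschitz dynamics, an input matrix with locally uniformly positive definite symmetric part, and bounded-input bounded-state internal dynamics.

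## I. Introduction

Funnel control keeps the tracking error of an unknown nonlinear system within prescribed bounds and needs no controller state [2], [3]. Driving the error to zero is harder. Existing designs let the funnel shrink to zero [3], [4], use a discontinuity in the input or its derivative [5], [6], or assume a linear plant [7]. With smooth finite-dimensional regulators some restriction on the steady state is unavoidable [8]. Barrier Integral Control (BRIC) [1] assumes that the dynamics along the reference are constant up to a square-integrable transient. It combines a barrier with $n$ integrators and one adaptive gain.

The integrators are explained by the internal model principle [9], [10], but the known lower bounds do not explain the last state. For stable single-input plants, Natarajan and Weiss [11] construct local regulators of minimal order, typically that of the exosystem. In adaptive stabilization, Byrnes, Helmke and Morse [12] obtain a lower bound from the order of a linear compensator for the individual plant, and Mårtensson [13] shows that one state more than a stabilizing compensator suffices. For BRIC, such arguments leave a gap between $n$ and $n+1$. Counting unknowns does not close it, since in nonlinear PI control a single state can compensate for several uncertainties [14].

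This paper closes the gap for $C^1$ controllers that are time-invariant after a finite time. We prove that $n+1$ states are necessary under the assumptions of [1]. To our knowledge, this is the first lower bound for this problem that exceeds the dimension of the internal model. We then construct a controller with only $n$ states that works whenever some decay rate of the transient is known. The last state of BRIC is therefore the price of a transient with finite energy but no known rate.

Sec. II formulates the problem and states the main result. Sec. III proves the lower bound, and Sec. IV constructs the matching controllers. Sec. V gives an example, and Sec. VI concludes.

## II. Problem Formulation

Following [1], consider

$$
\dot x_i=x_{i+1}\ \ (i<k),\qquad \dot x_k=F(x,z,t)+G(x,z,t)u,\qquad \dot z=F_z(x,z,t), \tag{1}
$$

where $k\ge2$, $x_i,u\in\mathbb R^n$, and $F,G,F_z$ are unknown. The state $x=(x_1,\dots,x_k)$ is measured and $z$ is not. The reference $x_{\rm d}$ is $C^k$ and is bounded together with its first $k$ derivatives. Norms $|\cdot|$ are Euclidean or induced.

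Let $\bar x_{\rm d}=(x_{\rm d},\dots,x_{\rm d}^{(k-1)})$ and $e=(e_1,\dots,e_k)=x-\bar x_{\rm d}$. For a fixed $\lambda>0$, put $s_i=(\frac{d}{dt}+\lambda)^{i-1}e_1$ and $s=s_k$. Then $(s_1,\dots,s_k)$ is an invertible linear function of $e$, and

$$
\dot s_i=-\lambda s_i+s_{i+1},\qquad i<k. \tag{2}
$$

Hence $e$ is bounded if $s$ is bounded, and $e\to0$ if $s\to0$.

An *admissible controller of order $N$* is a system

$$
\dot\xi=f(t,\xi,e),\qquad u=h(t,\xi,e),\qquad \xi(0)=\xi^0\in\mathbb R^N, \tag{3}
$$

with two properties. First, $f$ and $h$ are $C^1$ on a relatively open subset of $[0,\infty)\times\mathbb R^N\times\mathbb R^{kn}$, so barriers are allowed. Second, for some $t_0$, the maps and their domain do not depend on $t$ when $t\ge t_0$. We then omit $t$ and denote the domain by $D$.

The control objectives are the following.

- **(O1)** The closed-loop solution exists on $[0,\infty)$, the pair $(\xi,e)$ stays in a compact subset of $D$ for $t\ge t_0$, and $e(t)\to0$.
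- **(O2)** $|s(t)|<\phi(t)$ for all $t>0$.

Here $\phi$ is any prescribed function such that, for some $\varepsilon>0$,

$$
\phi(t)\ge5\varepsilon\min\{t,1\}^{-1/2}. \tag{4}
$$

The funnels of [1] satisfy (4), because their $\phi^{-2}$ is bounded, has bounded derivative, and tends to zero as $t\to0^+$.

Let $\omega:[0,\infty)\to[1,\infty)$ be a known nondecreasing weight. We make the following assumptions.

**Assumption 1.** The maps $F,G,F_z$ are continuous. For each compact set $\Omega$ of pairs $(x,z)$, they are Lipschitz in $(x,z)$ on $\Omega\times[0,\infty)$, and $F,G$ are bounded there.

**Assumption 2.** For each such $\Omega$ there is an unknown $g>0$ with $G+G^\top\succeq2gI$ on $\Omega\times[0,\infty)$.

**Assumption 3.** If $x$ is bounded on an interval $[0,T)$, $T\le\infty$, then so is $z$.

**Assumption 4.** There are unknown constants $F_{\rm d}\in\mathbb R^n$ and $G_{\rm d}\in\mathbb R^{n\times n}$, with $G_{\rm d}+G_{\rm d}^\top\succ0$, such that for every bounded continuous $z(\cdot)$ the *transient*

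$$
\Delta(t)=|G(\bar x_{\rm d},z,t)-G_{\rm d}|+|F(\bar x_{\rm d},z,t)-x_{\rm d}^{(k)}-F_{\rm d}|
$$

satisfies $\int_0^\infty\omega\Delta^2\,dt<\infty$.

For $\omega\equiv1$, these are the assumptions of [1] in the uniform form used in its proof. BRIC is admissible, of order $n+1$, when its funnel is constant after some time. Every funnel of [1] contains one of that kind. Some restriction on time dependence is necessary, since an unbounded time-varying gain gives convergence with no state at all [3], [4].

**Theorem 1.** *Let $k\ge2$ and $n\ge1$. Consider the admissible controllers that achieve (O1) and (O2), from every plant initial condition, for all plants and references satisfying Assumptions 1–4. Their least order is*

$$
n+1\quad\text{if }\omega\text{ is bounded},\qquad\qquad n\quad\text{if }\omega\text{ is unbounded}.
$$

*The same holds if (O2) is dropped.*

Theorem 1 follows from Theorems 2 and 3 below.

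## III. Lower Bound on the Controller Order

Let $\mathcal D$ be the Banach space of continuous, square-integrable functions $d:[0,\infty)\to\mathbb R^n$ that tend to zero, with norm $\|d\|=\|d\|_\infty+\|d\|_2$. A *test plant* $(c,A,d)$ is the system

$$
y^{(k)}=A(t)e+u-c+d(t),\qquad e=(y,\dot y,\dots,y^{(k-1)}), \tag{5}
$$

where the *load* $c\in\mathbb R^n$ is constant, $A$ is bounded and continuous, and $d\in\mathcal D$. With $x_{\rm d}=0$ and $\Delta=|d|$, a test plant satisfies Assumptions 1–4 for bounded $\omega$. It satisfies them for every $\omega$ if $d=0$. It also satisfies the assumptions of [1] exactly as stated there.

***Idea of the proof.*** With $n$ states, the load locally determines the controller's equilibrium. A category argument shows that some open set of these equilibria is insensitive to perturbations of small energy. After a small error pulse, the controller therefore returns arbitrarily close to where it started, and it cannot count pulses. We repeat the pulse forever and absorb the return errors into summable changes of the load. Finally, we show that a single test plant, with constant load, produces the whole trajectory.

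**Theorem 2.** *Let $k\ge2$. Fix an initial error $e^0$ and a closed ball $B_0\subset\mathbb R^n$ of positive radius. If an admissible controller achieves (O1) from $e^0$ for all plants $(c,0,0)$ with $c\in B_0$, then $N\ge n$. If it does so for all test plants with $c\in B_0$, then $N\ge n+1$.*

**Remark 1 (Source of the obstruction).** The full state of (5) is measured, and each test plant is regulated by a linear high-gain PI controller of order $n$. The extra state is needed only because one controller must serve all of them.

*Proof.* We first locate the possible limits of the controller state. We then find robust equilibria, construct a trajectory with infinitely many pulses, and exhibit a plant that generates it.

**1) Limits of the controller state.**

Consider a test plant for which (O1) holds. For $t\ge t_0$, the closed-loop state stays in a compact set and has bounded derivative, so $u$ is uniformly continuous. Integrating (5) gives $\int_t^{t+\tau}(u-c)\to0$ for each fixed $\tau$. Hence $u(t)\to c$.

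Put $h_0(\xi)=h(\xi,0)$. Every limit point of $\xi(t)$ lies in $h_0^{-1}(c)$. Thus the image of the $C^1$ map $h_0$ contains $B_0$, which forces $N\ge n$.

For the rest of the proof, suppose that $N=n$ and that (O1) holds for all test plants with $c\in B_0$. If $c$ is a regular value of $h_0$, then $h_0^{-1}(c)$ is discrete. The limit set of $\xi(t)$ is connected, so $\xi(t)$ converges to a point where $Dh_0$ is invertible.

**2) An open set of robust equilibria.**

Call $Q=U\times\{|e|\le r\}\subset D$ a *cell* if $r>0$ is rational, $U$ is a closed ball with rational centre and positive rational radius, and $h_0|_U$ has a Lipschitz inverse. There are countably many cells.

Let $\mathcal X$ be the set of test plants with $c\in B_0$ and $\sup_t|A(t)|\le1$. We use locally uniform convergence for $A$ and the norm of $\mathcal D$ for $d$. Then $\mathcal X$ is completely metrizable. For a cell $Q$ and an integer $T\ge t_0$, let $\mathcal X_{Q,T}$ consist of the plants in $\mathcal X$ whose solution stays in $Q$ for $t\ge T$. This set is closed, by continuous dependence.

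By Step 1, these sets cover all plants in $\mathcal X$ whose load is a regular value. By Sard's theorem, the critical values form a countable union of compact null sets, so the remaining plants form a meagre set. Baire's theorem shows that some $\mathcal X_{Q,T}$ has nonempty interior.

Compactly supported $A$ and $d$ are dense. After increasing $T$, we thus obtain $A_0,d_0$ supported in $[0,T]$, an open ball $B\subset B_0$, and $\eta>0$ such that

$$
(c,A,d_0+d)\in\mathcal X_{Q,T}\quad\text{if } c\in B,\ \ \sup|A|\le1,\ \ A=A_0\text{ on }[0,T],\ \ \|d\|<\eta. \tag{6}
$$

Replace $B$ by a smaller ball that misses the compact null set $h_0(\partial U)$. For $c\in B$, the solution for $(c,A_0,d_0)$ converges to $(\xi_c,0)$, where $\xi_c$ is the unique point of $U$ with $h_0(\xi_c)=c$. This point is interior to $U$. Moreover $f(\xi_c,0)=0$, since the limit of a solution of an autonomous system is an equilibrium.

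Extend $f,h$ from $Q$ to the whole space by composing with the nearest-point projection onto $Q$. For $c\in B$, consider

$$
\dot\xi=f(\xi,e),\qquad y^{(k)}=h(\xi,e)-c+w(t), \tag{7}
$$

and write $v=(\xi-\xi_c,e)$. Choose $\Lambda\ge1$ so that the vector field of (7) is $\Lambda$-Lipschitz in $(\xi,e)$ and the inverse of $h_0|_U$ is $\Lambda$-Lipschitz. In particular,

$$
|\dot v|\le\Lambda|v|+|w|. \tag{8}
$$

We claim the following robustness property.

> **(R)** Let $v(0)=0$ and $w=A(t)e+d(t)$, where $A$ is continuous, $\sup|A|\le1$, $\|d\|<\eta$, $A(0)=0$ and $d(0)=0$. Then the solution of (7) stays in $Q$ for all $t\ge0$.

To see this, extend $A,d$ by zero to negative times. For $\tau\ge T$, apply (6) to the plant

$$
\big(c,\ A_0+A(\cdot-\tau),\ d_0+d(\cdot-\tau)\big).
$$

After time $\tau$, its solution obeys the shifted equation (7) and stays in $Q$. Its state at time $\tau$ tends to $(\xi_c,0)$ as $\tau\to\infty$. Continuous dependence now gives (R). This argument uses the shift invariance of the norm of $\mathcal D$, which an unbounded weight would destroy.

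**3) Two manoeuvres.**

The first manoeuvre prevents $e$ from becoming much smaller than $v$. It is proved in the Appendix and is the only place where $k\ge2$ is used.

**Lemma 1 (Detour).** *For each sufficiently small $a>0$ there are $\tau>0$ and $\kappa\in(0,a)$ with the following property. If $c\in B$, $(\xi(0),e(0))\in Q$ and $|e(0)|=a|v(0)|>0$, then some continuous $w$ with $w(0)=w(\tau)=0$ makes the solution of (7) satisfy*

$$
|w|\le|e|\ \text{ and }\ |e|\ge\kappa|v|\ \text{ on }[0,\tau],\qquad |e(\tau)|>a|v(\tau)|.
$$

To describe the second manoeuvre, call $y\in C^k([0,T'];\mathbb R^n)$ a *history* if $e(0)=e^0$ and the controller (3), driven by $e$, has a solution on $[0,T']$. The *residual* of a history for a load $c$ is the continuous function $w=y^{(k)}-u+c$. A history *ends at rest at* $c\in B$ if $T'\ge t_0$ and $(\xi,e,y^{(k)})=(\xi_c,0,0)$ at time $T'$.

Below, $C$ denotes constants independent of the load, of the cycle number $j$, and of the small numbers $\delta,\epsilon,\epsilon_j$.

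*Reset.* Suppose that a history ends after $t_0$ with $|v|\le\epsilon$ and $|w|\le\epsilon$ for a load $c\in B$. Then $|y^{(k)}|\le(\Lambda+1)\epsilon$ at that time. Continue $y$ for one unit of time by the Hermite polynomial whose derivatives of orders $0,\dots,k$ match those of $y$ at the left end and vanish at the right end.

On this interval $|e|+|y^{(k)}|\le C\epsilon$. Gronwall's inequality for $\xi$ then gives $|v|+|w|\le C\epsilon$. If $\epsilon$ is small enough, depending on $c$, the state stays in $Q$ and the final value $c'$ of $h_0(\xi)$ lies in $B$. Since $h_0|_U$ is injective, the new history ends at rest at $c'$, and

$$
|c'-c|\le C\epsilon. \tag{9}
$$

**4) A trajectory with infinitely many pulses.**

Run a plant $(c,A_0,d_0)$ with $c\in B$ for a long time, and then reset. This gives a history that ends at rest at some $c_1\in B$. Given a history that ends at rest at $c_j$, we append a cycle with three phases. Time is measured from the start of the cycle, and $v,w$ refer to the load $c_j$.

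*Pulse.* Fix a unit vector $\iota\in\mathbb R^n$ and a smooth function $\chi$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Set

$$
y(t)=\chi(t)E(t)\,\iota,\qquad E(t)=\delta\exp\big(2\Lambda(t-j)\big),\qquad 0\le t\le j.
$$

Then $|e|+|y^{(k)}|\le CE$, and the first equation of (7) gives

$$
|\xi(t)-\xi_{c_j}|\le\Lambda\int_0^t\exp\big(\Lambda(t-t')\big)|e(t')|\,dt'\le CE(t).
$$

Hence $|v|,|w|\le C_0E$ for some $C_0\ge1$ independent of $j,\delta,c_j$. Also $w(0)=0$, and $|e|\ge E$ on $[1,j]$.

Next, continue (7) while bringing $w$ linearly to zero in time $1/(6\Lambda C_0)$. By (8), we have $|v|\le2C_0\delta$ and $|e|\ge\delta/2$ during this time.

The residual of the whole pulse, extended by zero, has norm at most $C\delta$ in $\mathcal D$. Fix $\delta>0$, once for all cycles, so that this is less than $\eta$. By (R), the pulse stays in $Q$. Also fix $a<1/(4C_0)$ as in Lemma 1. At the end of the pulse, $|e|>a|v|$.

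*Return.* Use $w=0$ while $|e|>a|v|$, and make a detour each time equality is reached. Every detour lasts time $\tau$, so detours do not accumulate. By (8), $v$ never vanishes. Throughout this phase,

$$
|w|\le|e|,\qquad |e|\ge\kappa|v|>0. \tag{10}
$$

Thus $w=A(t)e$, where $A=we^\top/|e|^2$ is continuous and $|A|\le1$. Apply (R) with this $A$, extended by zero, and with the pulse residual as $d$. Inductively, each detour starts in $Q$, and the entire trajectory stays in $Q$. It is therefore a trajectory of the original controller.

If this phase were continued forever, the trajectory from the initial time onward would belong to a test plant with load $c_j$. Its $d$ would be the residual up to the end of the pulse, and zero afterwards. By (O1) and (10), $v$ would tend to zero. We can therefore stop at the first time when $|v|=\epsilon_j$. We choose $\epsilon_j>0$ small enough for a reset and such that

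$$
\epsilon_j\le\delta\exp(-2\Lambda j),\qquad \epsilon_j\le\epsilon_{j-1}/2\quad(j\ge2).
$$

*Reset.* A reset completes the cycle, at rest at some $c_{j+1}\in B$.

**5) A single plant that generates the trajectory.**

The cycles define $y\in C^k([0,\infty);\mathbb R^n)$, with $|y|=\delta$ at some time in each cycle. By (9), the loads converge to some $c_\infty\in B_0$, and $|c_\infty-c_j|\le C\epsilon_j$. Let

$$
W=y^{(k)}-u+c_\infty,
$$

so that $W=w+c_\infty-c_j$ in cycle $j$.

Outside the first and last unit intervals of cycle $j$, we have $|w|\le2C_0|e|$ and $|e|\ge\kappa\epsilon_j$. Hence $|W|\le L|e|$ there, with $L$ independent of $j$. On the two remaining intervals, $|W|\le C\exp(-2\Lambda j)$. Before the first cycle, $W$ is bounded. Consequently,

$$
|W(t)|\le L|e(t)|+\mu(t),\qquad t\ge0,
$$

for some positive, continuous, square-integrable function $\mu$ that tends to zero. Define

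$$
A=\frac{We^\top}{|e|^2+\mu^2},\qquad d=\frac{\mu^2W}{|e|^2+\mu^2}.
$$

These are continuous functions of time, with $Ae+d=W$, $|A|\le L+1$ and $|d|\le(L+1)\mu$. Thus $(c_\infty,A,d)$ is a test plant. By uniqueness, its closed-loop output is $y$, which does not tend to zero. This contradicts (O1). ∎

## IV. Controllers of Least Order

Both controllers use the same feedback law. They differ only in how its parameters are generated.

**Step I.** Take $\varepsilon$ from (4). Choose a smooth nondecreasing function $\vartheta$ with $\vartheta(0)=0$, $\vartheta(t)\ge\varepsilon^{-2}\min\{t,1\}$, and $\vartheta(t)=\varepsilon^{-2}$ for $t\ge1$. On the set where $K>0$ and $\vartheta|\sigma|^2<1$, define

$$
\sigma=s+q,\qquad u=-\frac{K\sigma}{1-\vartheta(t)|\sigma|^2}. \tag{11}
$$

**Step II.** The *full controller*, of order $n+1$, is (11) with

$$
\dot q=s,\qquad \dot K=|s|^2,\qquad q(0)=0,\quad K(0)=1. \tag{12}
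$$

**Step III.** Let $\rho$ be a known positive nonincreasing function that tends to zero. Choose numbers $\ell_i\ge2^i$ with $\rho(\ell_i)\le2^{-i}$. Choose a smooth nondecreasing function $\Psi$ on $[0,\infty)$ that vanishes exactly at $0$ and satisfies

$$
\Psi(4^{-i})\le2^{-i-2}/\ell_{i+1},\qquad i\ge0. \tag{13}
$$

For instance, take $\Psi(r)=\sum_{i\ge1}a_i\psi(4^ir)$. Here $\psi$ is smooth and nondecreasing, equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and the $a_i>0$ decrease fast enough.

The *reduced controller*, of order $n$, is (11) with

$$
q_1=\varepsilon\sin K,\qquad \dot q_j=[s]_j\ \ (2\le j\le n),\qquad \dot K=\Psi(|s|^2/K^2). \tag{14}
$$

Here $[s]_j$ is the $j$th component of $s$, $K(0)=1$, and $q_j(0)=0$ for $j\ge2$.

***Idea of the design.*** The barrier is that of funnel control [2], and the gain law in (12) is classical [15]. Placing the integrator inside the filtered error follows [16]. In (14), the gain also replaces one integrator. As $K$ grows, $\varepsilon\sin K$ repeatedly sweeps through the required offset. Trapping a state by an oscillating function is an idea from Nussbaum-type and nonlinear PI control [14], [17]. Condition (13) makes the approach slow enough that the transient cannot push $K$ past every trap.

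**Theorem 3.** *Let Assumptions 1–3 hold, and let the plant initial condition be arbitrary.*

*(a) Under Assumption 4 with $\omega\equiv1$, the full controller achieves (O1) and (O2).*

*(b) Suppose that Assumption 4 holds with its integral condition replaced by*

$$
\sup_{t\ge0}\ \rho(t)^{-2}\int_t^{t+1}\Delta^2<\infty. \tag{15}
$$

*Then the reduced controller achieves (O1) and (O2).*

If $\omega$ is unbounded, Assumption 4 implies (15) with $\rho=\omega^{-1/2}$. If $\omega$ is bounded, Assumption 4 is equivalent to the case $\omega\equiv1$. Hence Theorems 2 and 3 together prove Theorem 1.

**Remark 2 (Relation to BRIC).** The conclusion of part (a) is asserted for BRIC in [1, Theorem 1]. The Lyapunov function used there contains a term $\tilde d_2^\top G_{\rm d}^\top\tilde d_2$, whose derivative cancels the intended cross term only for symmetric $G_{\rm d}$. We therefore give an independent proof, which needs no symmetry.

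*Proof.* We treat both controllers together. Constants $C$ may depend on the plant and on the solution.

**1) Global existence and the funnel.**

On the maximal interval of existence, $p:=\vartheta|\sigma|^2<1$. Hence

$$
|\sigma(t)|<\varepsilon\min\{t,1\}^{-1/2},\qquad t>0.
$$

Each integrator satisfies $\dot q_j=-q_j+\sigma_j$ and starts at zero. The vector of integrators therefore has norm at most $3\varepsilon$, and $|q|\le4\varepsilon$ in both designs. By (4), $s=\sigma-q$ satisfies (O2) on this interval.

Since $\sigma$ is continuous at $0$, it is bounded. It follows in turn that $s,e,x,z,F,G,\dot K,\dot q$ are bounded. Thus $\dot\sigma-Gu$ is bounded, and Assumption 2 gives

$$
\dot p\le C-\frac{2gKp}{1-p}. \tag{16}
$$

As $K\ge1$ and $p(0)=0$, we obtain $\sup p<1$. The gain grows at most linearly, so the solution is global.

**2) An estimate for large gain.**

Suppose that $K\to\infty$. Then (16) gives $\sigma\to0$. For $t\ge1$ we have $u=-KP(\sigma)$, where $P(\sigma)=\sigma/(1-|\sigma|^2/\varepsilon^2)$ and $DP(0)=I$.

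Put $c=-G_{\rm d}^{-1}F_{\rm d}$. For large $K$, define $q^*(K)=P^{-1}(-c/K)$ using the local inverse at zero. Then $q^*=O(K^{-1})$ and $dq^*/dK=O(K^{-2})$. With $\tilde\sigma=\sigma-q^*$ and $\tilde q=q-q^*$,

$$
s=\tilde\sigma-\tilde q,\qquad u-c=-K\big(I+o(1)\big)\tilde\sigma .
$$

Assumption 1 and the identity $F_{\rm d}+G_{\rm d}c=0$ give

$$
|\dot s-G(u-c)|\le C(|e|+\Delta).
$$

In both designs $\dot K+|\dot q|\le C|s|$, and so $|\frac{d}{dt}q^*|\le CK^{-2}|s|$.

Let $X$ collect $s_1,\dots,s_{k-1}$ and those $\tilde q_j$ for which $q_j$ is an integrator. Put $m=0$ for the full controller and $m=\tilde q_1$ for the reduced one. Then

$$
|e|+|s|\le C(|X|+|\tilde\sigma|+|m|).
$$

By (2) and $\dot{\tilde q}_j=-\tilde q_j+\tilde\sigma_j-\frac{d}{dt}q_j^*$,

$$
|\dot X-HX|\le C(|\tilde\sigma|+|m|+K^{-2}|X|),
$$

where $H$ is a constant triangular matrix with diagonal entries in $\{-\lambda,-1\}$.

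Let $\Pi\succ0$ solve $H^\top\Pi+\Pi H=-I$, and set $V=X^\top\Pi X+|\tilde\sigma|^2$. This function is bounded. For large $t$,

$$
\dot V\le-|X|^2-gK|\tilde\sigma|^2+C|X|\big(|\tilde\sigma|+|m|+K^{-2}|X|\big)+C|\tilde\sigma|\big(|\tilde\sigma|+|m|+\Delta\big).
$$

Since $K\to\infty$, Young's inequality yields $\nu>0$ and $t_1$ such that

$$
\dot V\le-\nu V+C(m^2+\Delta^2),\qquad |s|^2\le C(V+m^2),\qquad t\ge t_1. \tag{17}
$$

**3) Boundedness of the gain.**

For the full controller, $m=0$ and $\Delta\in L^2$. Then (17) gives $s\in L^2$, which contradicts $K\to\infty$.

For the reduced controller, $m=\varepsilon\sin K-q_1^*(K)$. As a function of large $K$, it has bounded derivative and arbitrarily large zeros. Let $K^*>K(t_1)+1$ be a zero, and let $T_i$ be the first time at which $K=K^*-2^{-i}$. Since $K\to\infty$, the sequence $(T_i)$ is bounded. On $[T_i,T_{i+2}]$ we have $|m|\le C2^{-i}$.

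We claim that there is $C_1$, independent of $i$ and $K^*$, such that if $K^*-1\ge C_1$, then for all $i\ge0$,

$$
|s|\le C_12^{-i}\ \text{ on }[T_i,T_{i+1}],\qquad T_{i+1}-T_i\ge2\ell_{i+1}. \tag{18}
$$

The first inequality implies the second. Indeed, it gives $\dot K\le\Psi(4^{-i})$ on an interval over which $K$ increases by $2^{-i-1}$, and (13) applies. The first inequality holds for $i=0$ if $C_1\ge\sup|s|$.

Assume (18) for $i$. Let $t\in[T_{i+1},T_{i+2}]$ and $\ell=\ell_{i+1}$. Then $t-\ell\ge T_i+\ell$. Integrating (17) over $[t-\ell,t]$ and using (15), we obtain

$$
V(t)\le C\big(\exp(-\nu\ell)+4^{-i}+\rho(\ell)^2\big)\le C4^{-i}.
$$

Hence $|s(t)|\le C_22^{-i-1}$, where $C_2$ does not depend on $i$, $K^*$ or $C_1$. Taking $C_1=\max\{C_2,\sup|s|\}$ proves the claim.

For a zero $K^*\ge C_1+1$, (18) forces $T_i\to\infty$, a contradiction. Thus $K$ is bounded in both designs.

**4) Convergence.**

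The closed-loop state now stays in a compact subset of its domain, so $u$ and $\dot s$ are bounded. The function $\dot K$ is nonnegative, integrable and uniformly continuous, so it tends to zero by Barbalat's lemma. By (12) or (14), $s\to0$, and by (2), $e\to0$. ∎

## V. An Example

Let $n=1$ and $\rho(t)=(1+t)^{-1/3}$. We may take $\ell_i=8^i$ and $\Psi(r)=r^2/32$. The reduced controller has a single state:

$$
u=-\frac{K(s+\varepsilon\sin K)}{1-\vartheta(t)(s+\varepsilon\sin K)^2},\qquad \dot K=\frac{s^4}{32K^4},\qquad K(0)=1.
$$

By Theorem 3, it achieves both objectives under Assumptions 1–3 whenever $\Delta(t)=O(t^{-1/3})$. Such transients can have infinite energy, which [1] excludes. By Theorem 2, this controller nevertheless fails on some test plant with a transient of finite energy, as does every other admissible controller with one state.

## VI. Conclusion

Among $C^1$, eventually time-invariant controllers, the $n+1$ states of BRIC cannot be reduced under its square-integrability assumption. Any known decay rate for the transient lowers the least order to exactly $n$. The lower bound uses plants with time-varying coefficients and relative degree at least two. It does not cover controllers whose bounded time dependence persists forever, and we leave their least order open.

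## Appendix: Proof of Lemma 1

Put $R=|v(0)|$, $\tau=16\Lambda a$ and $\tau_1=a/(8\Lambda)$. Fix a smooth function $b$ supported in $(0,1)$ with $\int b=1$, and let $\bar b=\int tb(t)\,dt$. Constants in $O(\cdot)$ depend only on $\Lambda$ and $b$.

First consider any continuous $w$ with $|w|\le aR/2$. For small $a$, (8) gives $|v|\le2R$ and $|\dot v|\le3\Lambda R$ on $[0,\tau]$. Hence

$$
|e|\ge aR-3\Lambda R\tau_1\ge aR/2\quad\text{on }[0,\tau_1]. \tag{19}
$$

On $[0,\tau]$ we have $\dot e_k=h_0(\xi(0))-c+O(a)R$. Moreover,

$$
|h_0(\xi(0))-c|\ge|\xi(0)-\xi_c|/\Lambda\ge R/(2\Lambda).
$$

For small $a$, it follows that

$$
|e(\tau)|\ge\big(8a-a-O(a^2)\big)R>2aR\ge a|v(\tau)|.
$$

It remains to keep $e$ away from zero on $[\tau_1,\tau]$. With a unit vector $\iota\in\mathbb R^n$, consider

$$
w_\theta(t)=R\big(\theta_1b(t/\tau_1)+\theta_2b'(t/\tau_1)\big)\iota,\qquad\theta\in\Theta.
$$

Here $\Theta\subset\mathbb R^2$ is a disc, depending only on $a$ and $b$, on which $|w_\theta|\le aR/2$. Each $w_\theta$ is supported in $(0,\tau_1)$, so $|w_\theta|\le|e|$ by (19).

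Take two parameters with difference $\hat\theta$, and denote the differences of the corresponding signals by hats. Gronwall's inequality gives $|\hat v|=O(R\tau_1|\hat\theta|)$, and $\frac{d}{dt}\hat e_k=\hat w+O(|\hat v|)$. Integrating twice, we obtain for $t\in[\tau_1,\tau]$

$$
\frac{\hat e_k(t)}{R\tau_1}=\hat\theta_1\iota+O(a)|\hat\theta|,\qquad
\frac{\hat e_{k-1}(t)}{R\tau_1^2}=\Big(\hat\theta_1\big(\tfrac{t}{\tau_1}-\bar b\big)+\hat\theta_2\Big)\iota+O(a)|\hat\theta|.
$$

Since $t/\tau_1\le128\Lambda^2$, the leading triangular map has an inverse bounded independently of $a$ and $t$. For each small $a$ there is therefore $\kappa_1>0$, independent of $c$ and of the initial state, such that

$$
|\hat e(t)|\ge\kappa_1R|\hat\theta|,\qquad t\in[\tau_1,\tau]. \tag{20}
$$

Divide $[\tau_1,\tau]$ into at most $\tau/\kappa+1$ intervals of length at most $\kappa$. If $|e|<2\kappa R$ somewhere in one interval, then $|e|<5\Lambda\kappa R$ at its left endpoint. By (20), the parameters for which this happens form a set of diameter at most $10\Lambda\kappa/\kappa_1$. The union of these sets has area at most

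$$
\pi(\tau/\kappa+1)(10\Lambda\kappa/\kappa_1)^2,
$$

which tends to zero with $\kappa$. Fix $\kappa\le a/4$ so that this is less than the area of $\Theta$. Then some $\theta\in\Theta$ gives $|e|\ge2\kappa R\ge\kappa|v|$ on $[\tau_1,\tau]$. By (19), the same bound holds on $[0,\tau_1]$. ∎
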